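# How Many Samples Does the Information Bottleneck Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) method seeks a representation $Z$ of an input $X$ that maximizes $I(Y;Z)$ subject to $I(X;Z)\le R$. It is defined through the law of $(X,Y)$ but is run on samples, and the number of samples it needs has been unknown. We determine this number up to logarithmic factors, for large alphabets and every fixed rate and accuracy. Suppose there are $N$ inputs, $M$ labels and $K$ representation values, and let $\kappa=\min(K,N)$. Learning an encoder within $\varepsilon R$ of the optimum takes $\tilde\Theta(N+M\kappa^{1-\varepsilon})$ samples. Estimating the optimal value to that accuracy takes $\tilde\Theta(N+M\kappa^{1-2\varepsilon})$. The usual plug-in encoder is minimax optimal, including the leading constant. The rate does not enter the exponents, which refutes the proposal that $e^R$ acts as an effective alphabet size. We also prove a corrected form of that proposal, based on the tail of the label-conditional information density.

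## 1. Introduction

The information bottleneck (Tishby et al., 1999) compresses an input $X$ into a representation $Z$ while keeping as much information as possible about a label $Y$. In applications the joint law is unknown, so the optimization is carried out on an empirical distribution.

Shamir et al. (2010) gave the first finite-sample guarantees for this practice. They argued that the IB needs fewer samples than estimation of the joint law does. Their bounds grow with the number $K$ of values of $Z$. Tishby and Zaslavsky (2015) summarized them as $O(KM/\sqrt n)$ for $M$ labels and $n$ samples, and proposed replacing $K$ by the exponential of $I(X;Z)$. We record this heuristic as a conjecture.

**Conjecture 1 (Informal; after Tishby and Zaslavsky, 2015).** *At rate $I(X;Z)\le R$, the error of the empirical information bottleneck is $O(e^RM/\sqrt n)$.*

An encoder has one row for each of the $N$ inputs, so an extra cost of about $N$ samples is to be expected. The issue is whether the rate controls the error once that cost is paid. To our knowledge, neither the optimal upper bound nor a minimax lower bound has been established. This leaves the following open problem:

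> *How many samples are necessary and sufficient to solve the information bottleneck at a given rate?*

Our approach comes from Kawaguchi et al. (2023), who bound the prediction error of a network by cutting it at a hidden layer. They pay for the encoder with a union bound. They handle an unrestricted decoder through a typical set of $Z$ *within each class*, whose size is governed by $I(X;Z|Y)$, together with a one-sided multinomial inequality. They leave aside the gap between true and empirical information.

Two obstacles arise in applying their method to that gap. A stochastic encoder has about $NK$ parameters, which is too many for a direct union bound. Also, a general source has no typical set of size $e^{I(X;Z|Y)}$. We therefore take the union bound over level sets of the encoder, and integrate over the threshold that defines typicality.

Our ***first contribution*** answers the question (Theorem 2 and Corollary 1). For fixed $R$, and $n$ slightly above $N$ or larger, the minimax regret is asymptotically
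$$R\cdot\frac{\ln(M\kappa/n)}{\ln\kappa},\qquad \kappa=\min(K,N),$$
clipped to $[0,R]$. The minimax error in estimating the optimal value is half of this.

Our ***second contribution*** is the uniform inequality behind the upper bound (Theorem 1): the sample reveals a fixed fraction of $I(X;Z|Y)$ for all stochastic encoders at once. Its proof also gives a learner that needs fewer samples when a small class-conditional typical set does exist (Theorem 3).

## 2. Preliminaries

**Notation.** Logarithms are natural. Let $P$ be a law on $[N]\times[M]$, and let $\hat P$ be the empirical law of $n$ i.i.d. draws. An encoder is a family $q=(q_x)_{x\in[N]}$ of probability vectors on $[K]$. Given $(X,Y)$, we draw $Z\sim q_X$. Throughout, $N,M,K\ge2$ and
$$\kappa=\min(K,N),\qquad \Lambda=\ln(NM).$$
The rate, relevance and superfluous information of $q$ are
$$\rho_P(q)=I(X;Z),\qquad J_P(q)=I(Y;Z),\qquad C_P(q)=I(X;Z|Y)=\rho_P(q)-J_P(q).$$
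All three lie in $[0,\ln\kappa]$. For $0<R\le\ln\kappa$, the IB value is
$$F_P=\max\{J_P(q):\rho_P(q)\le R\}.$$
A learner cannot check the constraint exactly, so we charge it for any excess rate:
$$V_P(q)=J_P(q)-(\rho_P(q)-R)_+=\min(\rho_P(q),R)-C_P(q).$$
This penalty is exact, in that $\max_qV_P(q)=F_P$ (Lemma 1). We often omit the subscript $P$, and hats denote quantities computed under $\hat P$. A *plug-in encoder* is any maximizer of $\hat J$ subject to $\hat\rho\le R$.

The minimax regret and minimax estimation error are
$$\mathcal R_n=\inf_{\tilde q}\sup_P\mathbb E[F_P-V_P(\tilde q)],\qquad \mathcal E_n=\inf_{\tilde F}\sup_P\mathbb E|\tilde F-F_P|.$$
The infima are over possibly randomized functions of the sample. Both quantities are nonincreasing in $n$.

**Presumption.** The alphabets are finite, and nothing else is assumed about $P$. Taking $K\ge N+1$ gives the IB without a cardinality constraint (Witsenhausen and Wyner, 1975). We count samples and make no claim about running time.

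## 3. Main Results

Section 3.1 compares true and empirical information. Section 3.2 uses the comparison to determine the minimax risks.

### 3.1 Empirical information of an arbitrary encoder

**Theorem 1.** *Let $\alpha,\delta\in(0,\frac12]$ and $\Lambda_1=\ln\frac{8NM}{\alpha\delta}$. Suppose $n\ge N\Lambda_1^3/\alpha^2$, and put*
$$\Gamma=\frac\kappa\alpha,\qquad L=\min\Big(\Gamma,\frac{\alpha^2n}{M\Lambda_1^3}\Big),\qquad \theta=\frac{(\ln L)_+}{\ln\Gamma}.$$

*(a) With probability at least $1-\delta$, every encoder $q$ satisfies*
$$|\hat\rho(q)-\rho(q)|\le6\alpha,\qquad \hat C(q)\ge\theta\,C(q)-7\alpha.$$

*(b) If $q$ is fixed independently of the sample, then $\hat C(q)\le C(q)+3\alpha$ with probability at least $1-\delta$.*

**Explanation of Theorem 1.** An encoder overfits when its superfluous information looks smaller than it is. A class has $n/M$ examples on average, and these can exhibit only about $\ln(n/M)$ nats. The true contribution of an example can be as large as about $\ln\kappa$. Part (a) says that the ratio of these two numbers accounts for all the overfitting, even when the encoder is chosen after seeing the data. That choice costs only $\tilde O(N)$ samples.

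### 3.2 Learning the optimal encoder

Let $\varepsilon_n$ be $\ln(M\kappa/n)/\ln\kappa$ clipped to $[0,1]$, and let $\xi=(R+1)\ln\Lambda/\ln\kappa$.

**Theorem 2 (Main Theorem).** *There is a universal constant $c$ such that, for all $0<R\le\ln\kappa$ and $n\ge cN\Lambda^5$,*
$$\Big(1-\frac R{\ln\kappa}\Big)\varepsilon_nR-c\xi\ \le\ \mathcal R_n\ \le\ \varepsilon_nR+c\xi,
\qquad
\Big|\mathcal E_n-\frac{\varepsilon_nR}2\Big|\le c\xi.$$
*The upper bounds are attained by every plug-in encoder and by the estimator $\hat F-\varepsilon_nR/2$.*

**Corollary 1.** *Fix $R>0$, and let the alphabets grow with $M\ge e^R$ and $\ln\kappa/\ln\Lambda\to\infty$.*

- *For fixed $\varepsilon\in(0,1)$, the least $n$ with $\mathcal R_n\le\varepsilon R$ is $\tilde\Theta(N+M\kappa^{1-\varepsilon})$.*
- *For fixed $\varepsilon\in(0,\frac12)$, the least $n$ with $\mathcal E_n\le\varepsilon R$ is $\tilde\Theta(N+M\kappa^{1-2\varepsilon})$.*

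*Here $\tilde\Theta$ hides powers of $\Lambda$ that depend only on $R$ and $\varepsilon$.*

**Explanation of Theorem 2.** The IB is polynomially easier than learning the joint law, which confirms the thesis of Shamir et al. (2010). Without a cardinality constraint, however, the saving comes from the tolerated error and not from compression. For $N=M=K$, a regret of $R/10$ requires about $N^{1.9}$ samples, even when $R$ is one bit.

Conjecture 1 fails even after an allowance of $\tilde O(N)$ samples for the encoder. For $K=N$ and $M\approx\sqrt N$, it predicts that $\tilde O(N)$ samples suffice. Every learner in fact needs about $N^{3/2-\varepsilon}$.

## 4. Extensions

### 4.1 Sources with a small typical set

The hard instances of Theorem 2 carry their information on rare inputs. We can do better when this does not happen. For an encoder $q$, define the conditional information density
$$\iota_q=\ln\frac{q_X(Z)}{\mathbb P(Z\mid Y)},$$
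whose mean is $I(X;Z|Y)$.

**Theorem 3.** *In the setting of Theorem 1, suppose $L\ge1$. There is a learner $\tilde q$ such that, for every $P$ and every fixed encoder $q$, with probability at least $1-2\delta$,*
$$V(\tilde q)\ge V(q)-\ln(\Gamma/L)\;\mathbb P\big(\iota_q>\ln(L/2)\big)-22\alpha.$$

Suppose some optimal encoder has $\iota_q\le t$ with probability at least $1-\alpha/\ln\Gamma$, where $t\ge0$. Then $\tilde O((N+Me^t)/\alpha^2)$ samples give regret $O(\alpha)$, and the learner need not know $t$. This corrects Conjecture 1: an upper quantile of $\iota_q$ takes the place of $I(X;Z)$. When $\iota_q$ concentrates, that quantile is close to $I(X;Z|Y)$, the quantity singled out by Kawaguchi et al. (2023).

### 4.2 The Lagrangian form

One often fixes $\beta>1$ and maximizes $J-\rho/\beta$. The optimal rate is then unbounded, and the saving disappears.

**Proposition 1.** *Fix $\beta>1$ and $\varepsilon>0$. Let $K>N$, $M\ge2N$ and $\ln N/\ln\Lambda\to\infty$. Maximizing $J-\rho/\beta$ to expected additive error $\varepsilon$ has minimax sample complexity $\tilde\Theta(NM)$.*

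## 5. Proof Sketch

Full proofs are in Appendix A.

### 5.1 Proof sketch of Theorem 1

**Step 1.** Write $C(q)=\min_r\mathbb E\,\mathrm{KL}(q_X\|r_Y)$. Express the divergence as an integral, over thresholds $\gamma$, of the mass of $q_X$ lying above $\gamma r_Y$.

**Step 2.** Slice this mass into rectangles $A\times B^c$. The sets $A$ have total size $N$, and the sets $B$ have total size $\gamma M$. A one-sided union bound then controls all thresholds up to about $n/M$.

**Step 3.** The mass decreases in $\gamma$ and, after smoothing $r$, vanishes beyond $\Gamma$. The controlled thresholds therefore carry at least a $\theta$ fraction of the integral.

### 5.2 Proof sketch of Theorem 2

**Step 1.** The plug-in encoder has $C\le\rho\le R+6\alpha$. By Theorem 1 it hides at most about $(1-\theta)R$ superfluous information.

**Step 2.** For the lower bound, make a random $R/\ln\kappa$ fraction of the inputs informative. Each is supported on a random set of labels slightly too large for the sample to detect. Transmitting exactly these inputs uses rate $R$ and gains relevance about $\varepsilon_nR$.

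**Step 3.** Add a perturbation of negligible mass that matches moments. The sample is then almost independent of which inputs are informative.

## 6. Related Works

The closest work is Shamir et al. (2010). Its bounds grow polynomially with $K$, and those stated in terms of $I(X;Z)$ also depend on the smallest marginal probabilities. Vera et al. (2018) bound a cross-entropy generalization gap through $I(X;Z)$, again assuming lower bounds on the marginals. Seldin and Tishby (2010) separate the costs of cluster assignments and cluster predictions in PAC-Bayesian bounds for co-clustering. Hirche and Winter (2026) study how large $K$ must be to approximate $F_P$ for a known law. Bruno and Vaccaro (2026) show that the IB is NP-hard. None of these works gives minimax rates for the IB.

Several of our tools are borrowed. The encoder–decoder split, the conditioning on labels and the one-sided count bound follow Kawaguchi et al. (2023). The integral formula for relative entropy is classical; see Sason and Verdú (2016). Controlling all cuts by a union bound is familiar from graph sparsification (Benczúr and Karger, 1996). Poissonization with moment-matched priors, including the reweighting in Lemma 4, comes from support and entropy estimation (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2016).

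Han et al. (2015) showed that an entropy constraint gives only a $1/\ln n$ rate for distribution estimation, by spreading a small mass over a large alphabet. Our lower bound uses the same device. McAllester and Stratos (2020) showed that $n$ samples can certify only $O(\ln n)$ nats of mutual information. Theorem 1 quantifies, uniformly over encoders, how much conditional information remains visible under such a cap.

## 7. Conclusion

We determined the sample complexity of the information bottleneck on large alphabets at every fixed rate and accuracy, up to logarithmic factors. The plug-in encoder is optimal in the worst case, and a small class-conditional typical set permits faster learning. We have not determined the logarithmic factors, the risk at accuracies below $\xi$, or the exact regret constant when $R$ is proportional to $\ln\kappa$.

## Appendix A. Proofs

### A.1 Overview

Lemmas 1–3 give Theorems 1 and 3 and the upper bounds of Theorem 2. Lemmas 4–7 give the lower bounds. The notation $O(\cdot)$ hides universal constants. Note that $\ln\kappa\le\Lambda$ and $\ln\Lambda\ge\ln\ln4>0$.

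Besides Hoeffding's inequality, we use two published results.

- **Chernoff's lower tail.** If $n\hat p\sim\mathrm{Bin}(n,p)$, then $\mathbb P\big(p-\hat p>\sqrt{2pu/n}\big)\le e^{-u}$.
- **Continuity of conditional entropy** (Winter, 2016, Lemma 2, classical case). Suppose two laws of $(U,U')$ are within total variation $t\le1$, and $U$ takes values in a set of size $k$. Then their values of $H(U|U')$ differ by at most $t\ln k+t\ln(1+1/t)+\ln(1+t)$.

The last expression is at most $\omega_k(t):=t\ln(6k/t)$, which is increasing and concave on $[0,1]$.

### A.2 Key lemmas for the upper bounds

**Lemma 1.** *(i) $F_P=\max_qV_P(q)$.*

*(ii) Let $P,P'$ be supported on the same $k$ inputs, with $\mathrm{TV}(P,P')\le t\le1$. Replacing $P$ by $P'$ changes each of $\rho(q)$ and $C(q)$ by at most $2\omega_k(t)$, for every $q$. Hence $J$, $V$ and $F$ change by at most $4\omega_k(t)$. For $\rho$, it suffices that the input marginals are within $t$.*

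*Proof.* (i) If $\rho(q)\le R$, then $V(q)=J(q)$. Otherwise replace $Z$ by a fixed symbol with some probability, independently of everything else. By continuity, this probability can be chosen so that the new encoder $q'$ has rate $R$. Data processing gives $C(q')\le C(q)$. Thus $V(q)\le R-C(q')=J(q')\le F$.

(ii) Passing $X$ through $q$ does not increase total variation. Apply the continuity bound to each term of $\rho=H(X)-H(X|Z)$ and $C=H(X|Y)-H(X|Y,Z)$. ∎

For probability vectors $a,b$, define
$$T_\gamma(a\|b)=\sum_z\big(a(z)-\gamma b(z)\big)_+,\qquad 
\mathrm{KL}_L(a\|b)=\int_0^L\big[T_\gamma(a\|b)-(1-\gamma)_+\big]\frac{d\gamma}\gamma.$$
For $\gamma<1$, the bracket equals $\sum_z(\gamma b(z)-a(z))_+$. It therefore lies in $[0,\min(\gamma,1)]$ for all $\gamma>0$.

**Lemma 2.** *If $a\le\Gamma b$ coordinatewise and $1\le L\le\Gamma$, then*
$$\frac{\ln L}{\ln\Gamma}\,\mathrm{KL}\ \le\ \mathrm{KL}_L\ \le\ \mathrm{KL}\ \le\ \mathrm{KL}_L+\ln(\Gamma/L)\,T_L\ \le\ 1+\ln\Gamma,$$
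*where every term is evaluated at $(a\|b)$.*

*Proof.* For scalars $u\ge0$ and $v>0$, direct integration gives
$$u\ln\frac uv-u+v=\int_0^1(\gamma v-u)_+\frac{d\gamma}\gamma+\int_1^\infty(u-\gamma v)_+\frac{d\gamma}\gamma.$$
Summing over $z$ gives $\mathrm{KL}=\mathrm{KL}_\infty$. The function $T_\gamma$ is nonincreasing in $\gamma$ and vanishes for $\gamma\ge\Gamma$. Its average over $[1,L]$ with respect to $d\gamma/\gamma$ is therefore at least its average over $[1,\Gamma]$. This proves the first inequality. The others follow from the bounds on the bracket and from $T_\gamma\le T_L$ on $[L,\Gamma]$. ∎

Call a family $r=(r_y)_{y\in[M]}$ of probability vectors on $[K]$ a *class model*.

**Lemma 3.** *In the setting of Theorem 1, the following hold together with probability at least $1-\delta$. First, $\mathrm{TV}(P_X,\hat P_X)\le2\alpha/\Lambda_1$. Second, for all encoders $q$, class models $r$ and $0<\gamma\le L$,*
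$$(\mathbb E_P-\mathbb E_{\hat P})\,T_\gamma(q_X\|r_Y)\le\frac{2\alpha}{\Lambda_1},\qquad 
(\mathbb E_P-\mathbb E_{\hat P})\,\mathrm{KL}_L(q_X\|r_Y)\le5\alpha.$$

*Proof.* We claim that, with probability at least $1-\delta$, all $A\subseteq[N]$ and $B\subseteq[M]$ satisfy
$$(P-\hat P)(A\times B^c)\le\sqrt{\frac{2\Lambda_1(|A|+|B|)\,P(A\times B^c)}n}.\tag{1}$$
The case $A=\emptyset$ is trivial. By Chernoff's bound, the remaining cases have total failure probability at most
$$\sum_{(A,B)\ne(\emptyset,\emptyset)}e^{-\Lambda_1(|A|+|B|)}=(1+e^{-\Lambda_1})^{N+M}-1\le e^{\delta/16}-1\le\delta.$$
Taking $B=\emptyset$ in (1) gives the first assertion.

For $z\in[K]$ and $t>0$, put $A_{z,t}=\{x:q_x(z)>t\}$ and $B_{z,t}=\{y:\gamma r_y(z)>t\}$. Then
$$T_\gamma(q_x\|r_y)=\sum_z\int_0^\infty\mathbf 1\{x\in A_{z,t},\ y\notin B_{z,t}\}\,dt,$$
and, since all $q_x$ and $r_y$ sum to one,
$$\sum_z\int_0^\infty\big(|A_{z,t}|+|B_{z,t}|\big)\,dt=N+\gamma M.$$
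Sum and integrate (1), then use Cauchy–Schwarz and $\mathbb E_PT_\gamma\le1$:
$$(\mathbb E_P-\mathbb E_{\hat P})\,T_\gamma\le\sqrt{\frac{2\Lambda_1(N+\gamma M)}n}\le\frac{2\alpha}{\Lambda_1}.$$
The last step holds because $N$ and $LM$ are both at most $\alpha^2n/\Lambda_1^3$.

In the integral defining $\mathrm{KL}_L$, the range $\gamma\le\alpha$ contributes at most $\alpha$ to the deviation. The rest contributes at most $(2\alpha/\Lambda_1)\ln(\Gamma/\alpha)\le4\alpha$. ∎

### A.3 Completing the proof of Theorem 1

For any law $P$, we have $C_P(q)=\min_r\mathbb E_P\mathrm{KL}(q_X\|r_Y)$. The minimum is attained at $r^*_y=\mathbb P(Z=\cdot\mid Y=y)$, chosen arbitrarily for labels of probability zero.

There is a probability vector $u$ with $q_x\le\kappa u$ for all $x$. Take the uniform vector if $K\le N$, and $N^{-1}\sum_xq_x$ otherwise. The smoothed class model $r^P_y=(1-\alpha)r_y^*+\alpha u$ satisfies
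$$q_x\le\Gamma r^P_y\ \text{ for all }x,y,\qquad \mathbb E_P\mathrm{KL}(q_X\|r^P_Y)\le C_P(q)+2\alpha,\tag{2}$$
because $-\ln(1-\alpha)\le2\alpha$.

(a) Work on the event of Lemma 3. By Lemma 1,
$$|\hat\rho-\rho|\le2\omega_N(2\alpha/\Lambda_1)\le\frac{4\alpha}{\Lambda_1}(\Lambda_1+\ln\Lambda_1)\le6\alpha.$$
The bound on $\hat C$ is trivial if $L\le1$. Otherwise apply Lemmas 2 and 3 to the pair $(q,r^{\hat P})$, and then (2) for $\hat P$:
$$\theta C\le\theta\,\mathbb E_P\mathrm{KL}\le\mathbb E_P\mathrm{KL}_L\le\mathbb E_{\hat P}\mathrm{KL}_L+5\alpha\le\mathbb E_{\hat P}\mathrm{KL}+5\alpha\le\hat C+7\alpha.$$

(b) We have $\hat C\le\mathbb E_{\hat P}\mathrm{KL}(q_X\|r^P_Y)$. The right side is an average of i.i.d. variables in $[0,\Lambda_1]$, with mean at most $C+2\alpha$. By Hoeffding's inequality, with probability at least $1-\delta$ it exceeds its mean by at most $\sqrt{\Lambda_1^3/(2n)}\le\alpha$. ∎

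### A.4 Key lemmas for the lower bounds

Put $d=\lceil2\Lambda\rceil+6\ge9$ and $s=d^{-5}$.

**Lemma 4.** *Let $0<\mu\le s^2$. There are laws $\pi_0,\pi_1$ on $[0,1]$, with mean $\mu$ and equal moments up to order $d$, and a number $0\le w\le2d^{-2}$, such that*
$$\pi_0(\{\mu\})=\frac1{1+w},\qquad \pi_1(\{s\})=\frac\mu{s(1+w)},\qquad \pi_1\big((0,s)\big)=0.$$

*Proof.* Let $t_j=j^2/d^2$ for $j\in[d]$. The Lagrange basis polynomials for these nodes satisfy
$$\ell_j(t)=\ell_j(0)\prod_{i\ne j}\Big(1-\frac t{t_i}\Big),\qquad 
|\ell_j(0)|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2.$$
For $0\le t\le s$, the first product lies in $[1-2sd^2,1]$. Hence $\sigma_j=\ell_j(s)-\ell_j(\mu)$ satisfies $|\sigma_j|\le4sd^2$.

Every polynomial $f$ of degree less than $d$ has $f(s)-f(\mu)=\sum_j\sigma_jf(t_j)$. In particular $\sum_j\sigma_j=0$, so
$$w:=\sum_j(\sigma_j)_+=\sum_j(-\sigma_j)_+\le2sd^3=2d^{-2}.$$
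The probability measures
$$\nu_0=\frac{\delta_\mu+\sum_j(\sigma_j)_+\delta_{t_j}}{1+w},\qquad 
\nu_1=\frac{\delta_s+\sum_j(-\sigma_j)_+\delta_{t_j}}{1+w}$$
are supported in $[\mu,1]$ and have equal moments of order less than $d$. Let $\pi_i$ equal $(\mu/\lambda)\,\nu_i(d\lambda)$ on $[\mu,1]$, with its remaining mass at $0$. For $j\ge1$, its $j$-th moment is $\mu$ times the $(j-1)$-th moment of $\nu_i$. ∎

**The random source.** Take $k\le N$ inputs and $m\le M$ labels, with $\mu:=2n/(km)\le s^2$. Given $G\subseteq[k]$, draw independent weights $\lambda_{xy}$, from $\pi_1$ if $x\in G$ and from $\pi_0$ otherwise. Let $P=\lambda/\|\lambda\|_1$, or the uniform law if $\lambda=0$. Given $\lambda$, draw independent counts $W_{xy}\sim\mathrm{Poisson}(\lambda_{xy})$.

**Lemma 5.** *(i) For every $G$, the law of $W$ is within total variation $e^{-\Lambda}$ of its law for $G=\emptyset$.*

*(ii) Any $n$-sample procedure with loss in $[0,B]$ can be converted into a randomized function of $W$ whose expected loss on the random source is at most the procedure's worst-case risk plus $4B/n$.*

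*Proof.* (i) Expanding $e^{-\lambda}$ gives
$$\mathbb P(W_{xy}=i)=\sum_{j\ge i}\frac{(-1)^{j-i}\,\mathbb E\lambda_{xy}^j}{i!\,(j-i)!}.$$
Moments of order $j\le d$ agree under the two priors, and the others differ by at most $\mu$. So the two laws of one count are within $\ell_1$ distance $\mu\sum_{j>d}2^j/j!\le\mu e^{2e-d}$. Sum this over the $km\le e^\Lambda$ cells.

(ii) The total count has mean $2n$ and variance at most $km(\mu+\mu)=4n$. By Chebyshev's inequality it is below $n$ with probability at most $4/n$. In that case, give the procedure a fixed dummy sample. Otherwise list the counted pairs in random order and keep the first $n$. Given $\lambda$ and the total count, these are i.i.d. from $P$. ∎

**Lemma 6.** *Let $X$ be uniform on $[k]$, with $k\ge2$. Let an encoder have rate $\rho$ and posterior $Q(x|z)$. For every $a>0$,*
$$\mathbb E\ln\big(1+aQ(X|Z)\big)\le\frac ak+(\rho+1)\frac{\ln(1+a)}{\ln k}.$$

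*Proof.* The variable $U=\ln(kQ(X|Z))$ satisfies $U\le\ln k$, $\mathbb EU=\rho$ and $\mathbb Ee^{-U}\le1$. Hence $\mathbb EU_+\le\rho+1$. The function $t\mapsto\ln(1+ae^t/k)$ is increasing and convex. It is at most $a/k$ at $0$ and equals $\ln(1+a)$ at $\ln k$. Bound it by its chord on $[0,\ln k]$, evaluated at $U_+$. ∎

**Lemma 7.** *Suppose also that $n\ge\max(k,m)$ and $k<K$. Let $G$ be a uniformly random subset of size $pk$. There is a number $\Delta=\ln(s/\mu)+O(1)$, independent of $p$, with $0<b:=(\Delta+2)/\ln k\le1$, and a random law $P^\circ$ with uniform input marginal on $[k]$, such that:*

*(i) $\mathbb E\,\omega_k(\mathrm{TV}(P,P^\circ))=O(1/\Lambda)$, and $P^\circ$ is uniform on $[k]\times[m]$ when $p=0$.*

*(ii) Some encoder $q^G$ has $\rho_{P^\circ}(q^G)\le p(1+\ln k)$ and $\mathbb EJ_{P^\circ}(q^G)\ge p(\Delta-2)$.*

*(iii) Every encoder $\tilde q$ that is a randomized function of $W$ has*
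$$\mathbb EJ_{P^\circ}(\tilde q)\le p\big(b\,\mathbb E\rho_{P^\circ}(\tilde q)+2\big)+O(1/\Lambda).$$

*Proof.* For a cell with $x\in G$, let
$$\eta=\mathbb P(\lambda_{xy}=s\mid W_{xy}=0)=\frac{\pi_1(\{s\})\,e^{-s}}{\mathbb E_{\pi_1}e^{-\lambda}}.$$
The denominator lies in $[e^{-\mu},1]$, so $\mu/(2s)\le\eta\le\mu/s$. Since $k\mu\ge2$ and $m\mu\ge2$,
$$k\eta\ge1/s,\qquad m\eta\ge1/s.\tag{3}$$
Set $\Delta=\ln(1/\eta)$. Then $\Delta\le\ln(sk)\le\ln k-2$, so $b\le1$.

For $x\in G$, define $S_x\subseteq[m]$ as follows. If $W_{xy}=0$, include $y$ exactly when $\lambda_{xy}=s$. If $W_{xy}>0$, include $y$ with probability $\eta$, using a fresh coin. *Given $(G,W)$, all these inclusions are independent with probability $\eta$.*

Let $P^\circ(\cdot|x)$ be uniform on $S_x$ if $x\in G$ and $S_x\ne\emptyset$, and uniform on $[m]$ otherwise. Given $G$, these rows are independent, and each has the uniform law as its mean.

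(i) Put $\lambda^\circ_{xy}=\mu$ for $x\notin G$, and $\lambda^\circ_{xy}=(\mu/\eta)\mathbf 1\{y\in S_x\}$ for $x\in G$. Both $\lambda_{xy}$ and $\lambda^\circ_{xy}$ have mean $\mu$. Their minimum has mean at least $\mu(1-w-s)$. To see this, use the event $\{\lambda_{xy}=\mu\}$ when $x\notin G$, and the event $\{\lambda_{xy}=s,\,W_{xy}=0\}$ when $x\in G$. Therefore
$$\mathbb E|\lambda_{xy}-\lambda^\circ_{xy}|\le2\mu(w+s).\tag{4}$$
For $x\in G$, row $x$ of $\lambda^\circ/(2n)-P^\circ$ has $\ell_1$ norm $k^{-1}\big||S_x|/(m\eta)-1\big|$. By (3), its mean is at most $\sqrt s/k$. The other rows vanish. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector. Hence
$$\mathbb E\,\mathrm{TV}(P,P^\circ)\le\mathbb E\|\lambda/(2n)-P^\circ\|_1\le2(w+s)+\sqrt s\le5d^{-2}.$$
Concavity of $\omega_k$ gives (i).

(ii) Let $Z=X$ if $X\in G$, and $Z=k+1$ otherwise. The rate is $p\ln k-(1-p)\ln(1-p)\le p(1+\ln k)$.

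Fix $G$ and $x\in G$, and let $S$ be the support of $P^\circ(\cdot|x)$. Data processing gives $\mathrm{KL}(P^\circ(\cdot|x)\|P^\circ_Y)\ge-\ln P^\circ_Y(S)$. By independence of the rows,
$$\mathbb EP^\circ_Y(S)\le\frac1k+\frac{\mathbb E|S|}m\le\frac1k+\eta+e^{-m\eta}\le3\eta.$$
The last step uses $e^{-m\eta}\le e^{-1/s}\le1/k\le\eta$. By Jensen's inequality, the expected divergence is at least $\Delta-\ln3$. Finally,
$$J_{P^\circ}(q^G)\ge\frac1k\sum_{x\in G}\mathrm{KL}(P^\circ(\cdot|x)\|P^\circ_Y).$$

(iii) First fix an encoder $q$. Its posterior $Q$ is nonrandom, because $X$ is uniform. Since $H(Y)\le\ln m$,
$$J_{P^\circ}(q)\le\mathbb E_{X,Y,Z}\ln\Big(m\sum_{x'}Q(x'|Z)P^\circ(Y|x')\Big).$$
Condition on $G$, $X$, $Y$, $Z$ and row $X$, and apply Jensen's inequality to the other rows. The conditional mean of the logarithm is at most
$$\ln\big(1-Q(X|Z)+Q(X|Z)\,mP^\circ(Y|X)\big).$$
This is zero if $X\notin G$. If $X\in G$, then $mP^\circ(Y|X)\le2m/(1+|S_X|)$. The latter has mean at most $2/\eta$, because $|S_X|\sim\mathrm{Bin}(m,\eta)$. The event $X\in G$ has probability $p$ given $(X,Z)$. Jensen's inequality, Lemma 6 and (3) now give
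$$\mathbb EJ_{P^\circ}(q)\le p\,\mathbb E\ln\big(1+2Q(X|Z)/\eta\big)\le p\big(2s+b(\rho+1)\big)\le p(b\rho+2).$$

Now let $\tilde q$ depend on $W$. Given $G$, the sets $S_x$ are independent of $W$. By Lemma 5(i), $(G,W)$ is within total variation $e^{-\Lambda}$ of an independent pair with the same law of $G$. As $|J-pb\rho|\le\Lambda$, the bound for fixed encoders transfers with error $O(\Lambda e^{-\Lambda})=O(1/\Lambda)$. ∎

### A.5 Completing the proof of Theorem 2

**Upper bounds.** Apply Theorem 1 with $\alpha=1/(2\Lambda)$ and $\delta=\alpha^2$. Then $\Lambda_1=O(\Lambda)$, so $n\ge cN\Lambda^5$ suffices. Also,
$$\ln(\Gamma/L)=\big(\ln(M\kappa/n)+3\ln(\Lambda_1/\alpha)\big)_+.$$
Since $\Gamma\ge\kappa$, this gives $(1-\theta)R\le\varepsilon_nR+O(\xi)$.

Let $q^*$ be optimal for $P$, and let $\hat q$ be a plug-in encoder. With probability at least $1-2\delta$, part (a) holds and part (b) holds for $q^*$. On this event, Lemma 1(i) gives
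$$\hat F\ge\hat V(q^*)\ge F-9\alpha.$$
Moreover $C(\hat q)\le\rho(\hat q)\le R+6\alpha$, so
$$V(\hat q)\ge\hat F-6\alpha-\big(C(\hat q)-\hat C(\hat q)\big)\ge\hat F-(1-\theta)R-19\alpha.$$
Since $V(\hat q)\le F$, we obtain
$$F-V(\hat q)\le(1-\theta)R+28\alpha,\qquad -9\alpha\le\hat F-F\le(1-\theta)R+19\alpha.$$
Outside this event, both losses are at most $2\ln\kappa$. This adds at most $4\delta\ln\kappa\le2\alpha$ to their means. As $\alpha=O(\xi)$, both upper bounds follow.

**Lower bounds.** If $n<M$, replace $n$ by $M$. This leaves $\varepsilon_n=1$ unchanged and cannot increase either risk. Take $k=\kappa-1$ and $m=M$, so that $n\ge\max(k,m)$.

If $\mu=2n/(km)>s^2$, then $M\kappa/n\le4d^{10}$. Thus $\varepsilon_nR=O(\xi)$, and there is nothing to prove.

Otherwise apply Lemma 7 with
$$p=\frac1k\Big\lfloor\frac{kR}{1+\ln k}\Big\rfloor\le1.$$
Here $\Delta=\ln(M\kappa/n)+O(\ln\Lambda)$, $\Delta\le\ln k$, and $p=R/\ln\kappa+O((R+1)/\ln^2\kappa)$. Therefore
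$$p=O(\xi),\qquad p\Delta=\varepsilon_nR+O(\xi),\qquad pbR=\frac R{\ln\kappa}\,\varepsilon_nR+O(\xi).\tag{5}$$
By Lemma 5(ii), we may run any procedure on $W$. By Lemmas 1(ii) and 7(i), we may evaluate its loss under $P^\circ$. Each change costs $O(1/\Lambda)=O(\xi)$; for the first, use $n\ge k\ge2/\mu\ge2d^{10}$. The encoder $q^G$ is feasible, so
$$\mathbb EF_{P^\circ}\ge p(\Delta-2).\tag{6}$$

*Learning.* Since $pb\le1$, we have $pb\rho-(\rho-R)_+\le pbR$ for every $\rho\ge0$. Lemma 7(iii) then gives
$$\mathbb EV_{P^\circ}(\tilde q)\le pbR+2p+O(1/\Lambda).$$
Subtracting this from (6) and using (5) proves the lower bound on $\mathcal R_n$.

*Estimation.* We may assume $\tilde F\in[0,R]$. Compare the source above with the source for $p=0$, where $F_{P^\circ}=0$. By Lemma 5(i), the two means of $\tilde F$ differ by at most $Re^{-\Lambda}$. By (6), the two expected errors therefore sum to at least $p(\Delta-2)-O(1/\Lambda)$. By (5), one of them is at least $\varepsilon_nR/2-O(\xi)$. ∎

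### A.6 Proof of Corollary 1

In this regime $\xi\to0$, $\Lambda\to\infty$, and $N$ exceeds every fixed power of $\Lambda$. Multiplying $n$ by $\Lambda^a$ lowers the unclipped value of $\varepsilon_n$ by $a\ln\Lambda/\ln\kappa$. For a large constant $a=a(R)$, this shift outweighs the error terms $c\xi+R^2/\ln\kappa$ in Theorem 2.

Consequently $\Lambda^a(N+M\kappa^{1-\varepsilon})$ samples suffice for regret $\varepsilon R$. Also $\lfloor\Lambda^{-a}M\kappa^{1-\varepsilon}\rfloor$ samples do not suffice, provided this number is at least $cN\Lambda^5$. The same holds for estimation, with $2\varepsilon$ in the exponent. It remains to prove a lower bound of $N/\Lambda^{O(1)}$ for each task. Put $m=\lceil e^R\rceil$, so that eventually $m\le\min(M,K)$.

*Learning.* Let $n\le N/\Lambda^2$. Let $X$ be uniform on $[N]$ and $Y=\varphi(X)$, where $\varphi:[N]\to[m]$ is uniformly random. The encoder $Z=\varphi(X)$ has $V=\min(H(Y),R)$, which tends to $R$ in probability.

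Form $\varphi'$ by redrawing $\varphi$ on the sampled inputs. Then $\varphi'$ is independent of the sample. By Lemma 1, this changes $V$ by at most $4\omega_N(\Lambda^{-2})=o(1)$. For a fixed encoder, the Jensen step in Lemma 7(iii) and Lemma 6 give, under $\varphi'$,
$$\mathbb EJ\le\mathbb E\ln\big(1+mQ(X|Z)\big)\le\frac mN+(\rho+1)\frac{\ln(1+m)}{\ln N}.$$
After subtracting $(\rho-R)_+$, this is at most $o(1)$, uniformly over encoders. Hence $\mathcal R_n\ge R-o(1)$.

*Estimation.* Use the random source with $k=N$ and $n=\lfloor Ns^2/2\rfloor$. Then $m\mu\le s^2$ and $n\to\infty$.

For $G=\emptyset$, Lemma 4 gives $\mathbb E|\lambda_{xy}-\mu|\le2\mu w$. So $P$ is within expected total variation $2w$ of the uniform law, and $\mathbb EF_P=o(1)$ by Lemma 1.

For $G=[N]$, each weight is nonzero with probability at most $\mu/s$. Rows with two or more nonzero weights therefore have expected total weight at most $2n\cdot m\mu/s\le2ns$. Each column sum of $\lambda/(2n)$ has mean $1/m$ and variance at most $1/(2nm)$. Take $Z=\arg\max_y\lambda_{Xy}$. Then, in probability, $P(Z\ne Y)\to0$ and $P_Y$ tends to the uniform law. Since $m$ is fixed, $V=\min(H(Z),R)-H(Z|Y)\to R$, and so $\mathbb EF_P\to R$.

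By Lemma 5, these two sources are asymptotically indistinguishable. Hence $\mathcal E_n\ge R/2-o(1)$. ∎

### A.7 Proof of Theorem 3

Let $\overline{\mathrm{KL}}=\mathrm{KL}_L+\ln(\Gamma/L)\,T_L$. Over the compact set of pairs $(q,r)$ with $q_x\le\Gamma r_y$ for all $x,y$, the learner maximizes the continuous function
$$\Phi(q,r)=\min(\hat\rho(q),R)-\mathbb E_{\hat P}\,\overline{\mathrm{KL}}(q_X\|r_Y).$$
It outputs the encoder $\tilde q$ of a maximizing pair.

On the event of Lemma 3, every such pair satisfies
$$C(q)\le\mathbb E_P\overline{\mathrm{KL}}\le\mathbb E_{\hat P}\overline{\mathrm{KL}}+7\alpha,$$
by Lemma 2 and $\ln(\Gamma/L)\le\Lambda_1$. On the same event, $|\hat\rho-\rho|\le6\alpha$. Thus $V(\tilde q)\ge\max\Phi-13\alpha$.

For the fixed comparator $q$, use the class model $r^P$ from (2). Since $r^P_y\ge r^*_y/2$,
$$\mathbb E_PT_L(q_X\|r^P_Y)\le\mathbb P\big(\iota_q>\ln(L/2)\big).$$
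By Lemma 2, $\overline{\mathrm{KL}}\in[0,\Lambda_1]$. Hoeffding's inequality and (2) therefore give, with probability at least $1-\delta$,
$$\mathbb E_{\hat P}\overline{\mathrm{KL}}(q_X\|r_Y^P)\le C(q)+3\alpha+\ln(\Gamma/L)\,\mathbb P\big(\iota_q>\ln(L/2)\big).$$
On both events, $\max\Phi\ge V(q)-9\alpha-\ln(\Gamma/L)\,\mathbb P(\iota_q>\ln(L/2))$. The theorem follows. ∎

### A.8 Proof of Proposition 1

The upper bound follows by maximizing the empirical objective, using $\mathbb E\,\mathrm{TV}(P,\hat P)\le\sqrt{NM/n}$ and Lemma 1(ii).

For the lower bound, use Lemma 7 with $k=N$, $m=M-N$ and $n=\lfloor kms^2/2\rfloor$. Then $n\ge NM/\Lambda^{O(1)}$, $\Delta=\ln(1/s)+O(1)\to\infty$, and $b\to0$. Choose $a\in[0,1/\beta]$ with $a+(1-a)b/2=1/\beta$.

Modify the source as follows. With probability $a$, independently, replace the label by a copy of $X$ written in the $N$ unused labels. Samples of the modified source can be simulated from the original ones. In terms of the original source, its objective is
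$$a\rho+(1-a)J-\rho/\beta=(1-a)\big(J-b\rho/2\big).$$

As in Section A.5, we evaluate regret for $J-b\rho/2$ under $P^\circ$, at a cost of $O(1/\Lambda)$.

- For $p=0$, the regret is $(b/2)\,\mathbb E\rho(\tilde q)$.
- For $p=1$, Lemma 7(ii) shows that the expected optimum is at least $\Delta-2-(b/2)\ln k=\Delta/2-3$. By Lemma 7(iii), the learner obtains at most $(b/2)\,\mathbb E\rho(\tilde q)+2+O(1/\Lambda)$.

By Lemma 5(i), the two values of $\mathbb E\rho(\tilde q)$ differ by $O(1/\Lambda)$. The regrets for the two modified sources therefore sum to at least $(1-1/\beta)(\Delta/2-5)-O(1/\Lambda)$, which tends to infinity. ∎
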